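# Beating Greedy by a Constant Factor on k-Circuit Bounded Systems Requires $n^{k^{\Omega(1)}}$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An independence system is $k$-circuit bounded if adding an element to an independent set creates at most $k$ circuits. The greedy algorithm is a $1/k$-approximation for maximizing a linear function over such a system. In the standard hierarchy, this class lies between $k$-matroid intersection, where greedy can be beaten by a factor approaching 4, and $k$-extendible systems, where it cannot be beaten. It has been unknown on which side the class belongs.

We show that for every constant $0<\gamma<1/15$ and every large $k$, a randomized algorithm making at most $n^{k^\gamma}$ independence queries has approximation ratio at most $(1+o(1))/k$, even for the cardinality objective. Hence, when $k$ is part of the input, the best ratio achievable in polynomial time in the oracle model is $(1\pm o(1))/k$ for cardinality, linear, monotone submodular and non-negative submodular objectives. Under the randomized exponential time hypothesis, a similar bound holds when the independence test is given explicitly.

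For a fixed $k$, these bounds do not exclude polynomial time algorithms of larger degree. In that regime we prove two further results. For every $k\ge2$, local search with swaps of bounded size guarantees no more than $1/k$. For $k=2$, the problem is APX-hard.

## 1 Introduction

The greedy algorithm handles a wide range of packing constraints, and a basic question is which constraints allow anything better. The question is usually posed along the following hierarchy of set systems:

$$k\text{-intersection}\subseteq k\text{-circuit bounded}\subseteq k\text{-extendible}\subseteq k\text{-system}.$$

On all four classes, greedy achieves $1/k$ for linear objectives and $1/(k+1)$ for monotone submodular ones [5, 12, 18, 19].

Feldman, Naor, Schwartz and Ward [10] asked how far beyond the first class local search can improve on these ratios. They introduced $k$-exchange systems and showed that it does improve on them there. They also observed that greedy was still the best algorithm known for $k$-circuit bounded and $k$-extendible systems, and suspected that these two classes lack the structure that local search needs.

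Three classes of the hierarchy are now understood. For the intersection of $k$ matroids, the best ratio for linear objectives is $(4\pm o(1))/k$ [14]. For $k$-extendible systems and $k$-systems, no polynomial time algorithm in the oracle model achieves $1/(k-\delta)$ [2, 9].

The remaining class is the subject of this paper. It goes back to Hausmann, Korte and Jenkyns [15], and its definition is the direct relaxation of the matroid property that a new element closes at most one circuit. Besides $k$-intersection, it contains $k$-set packing, $b$-matching (for $k=2$) and independent set in $(k+1)$-claw free graphs. Greedy has been beaten by a constant factor on each of these problems, so one could hope that their bound on the number of circuits is the common reason. We show that it is not.

### 1.1 Our Results

Our main result is a query lower bound. Fix $0<\gamma<1/15$, let $k$ be large, and let the ground set have $n\ge k^5$ elements. Then every randomized algorithm making at most $n^{k^\gamma}$ independence queries has ratio at most

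$$\frac{1+O(k^{\gamma-1/15})}{k}$$

for finding a largest independent set of a $k$-circuit bounded system (Theorem 2).

This determines, up to a factor of $1+o(1)$, the best ratio of algorithms whose running time has an exponent independent of $k$ (Corollary 1). It also separates the class from $k$-intersection and matroid $k$-parity by a factor approaching 4, since the algorithm of [14] for matroid $k$-parity has such a running time. Assuming the randomized exponential time hypothesis, we obtain a similar bound when the oracle is replaced by an explicit program (Theorem 3).

The main result is asymptotic in $k$. We have not optimized its constants, and the construction needs $k>2^{160}$. For a fixed $k$, it says nothing about algorithms running in time such as $n^{O(k)}$, which is typical of local search. We therefore prove two results for fixed $k$.

- For every $k\ge2$ and every constant swap size, there are local optima whose ratio is arbitrarily close to $1/k$ (Theorem 4). This confirms the suspicion of [10] for every $k\geq 2$.
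- For $k=2$, the problem is APX-hard even when all circuits are listed and have at most three elements (Theorem 5). In contrast, linear objectives admit a PTAS over 2-exchange systems [10] and an exact algorithm over the intersection of two matroids [8].

Table 1 summarizes these results.

**Table 1.** Approximation ratios for $k$-circuit bounded systems; $\delta>0$ is an arbitrary constant. $f$: C - cardinality, L - linear, NMS - normalized monotone submodular, NS - non-negative submodular.

| Setting | $f$ | Known Algorithm | **Hardness in This Paper** | Previous Hardness |
|---|---|---|---|---|
| $k\to\infty$ | C, L | $1/k$ [18, 19] | $(1+o(1))/k$ <sup>a</sup> | $(4+o(1))/k$ [14] <sup>b</sup> |
| | NMS | $1/(k+1)$ [5, 12] | $(1+o(1))/k$ <sup>a</sup> | $(4+o(1))/k$ [14] <sup>b</sup> |
| | NS | $k/(k+1)^2$ [9] | $(1+o(1))/k$ <sup>a</sup> | $(4+o(1))/k$ [14] <sup>b</sup> |
| bounded swaps, any $k\ge2$ | C | $1/k$ | $1/k+\delta$ | $2/k+\delta$ [16] |
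| $k=2$ | C | $1/2$ | APX-hard | no FPTAS (see [14]) |

<sup>a</sup> For at most $n^{k^\gamma}$ queries, where $\gamma<1/15$ is a constant.
<sup>b</sup> For any polynomial number of queries, even of degree depending on $k$.

The main proof hides a set $T$ of almost $kr$ elements in what looks like a uniform matroid of rank $r$. The hidden set is split into $k$ blocks. When $\rho$ of the $r$ slots are not taken by ordinary elements, we would like to allow about $\rho$ elements from each block. An ordinary element then closes at most one circuit per block. However, to stay hidden, small subsets of $T$ must obey the single capacity $\rho$.

The difficulty is to pass from one capacity to $k$ capacities without creating many circuits. We split the capacity repeatedly along a binary tree, and discard a capacity only once it is implied by the capacities of its children.

### 1.2 Related Work

The closest results are the oracle lower bounds of Badanidiyuru and Vondrák [2] for $k$-systems and of Feldman, Harshaw and Karbasi [9] for $k$-extendible systems. We borrow from them the plan of hiding a large independent set in a uniform matroid, and the standard argument that few queries cannot find it. Their instances do not apply here. In [9], hidden elements beyond a threshold use only $1/k$ of a slot each. Any $k$ of them can then make room for a new element, so the number of circuits grows with the size of the hidden set.

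The best lower bound previously known for $k$-circuit bounded systems is inherited from $k$-intersection and is due to Hajiaghayi and Mittal [14]. It is weaker than ours by a factor of 4, but holds against polynomials of every degree.

On the algorithmic side, Lee, Sviridenko and Vondrák [20] improved on greedy for $k$-intersection. Feldman and Ward [11] and Singer and Thiery [21] obtained constant factor improvements for submodular objectives over matroid $k$-parity, and Ward [23] did so for $k$-exchange systems. Bruggmann and Zenklusen [4] gave a single analysis of local search for $k$-intersection and $k$-exchange systems. Chatziafratis, Roughgarden and Vondrák [6] showed that local search can be worse than greedy for linear objectives over $k$-extendible systems. See [3] for a recent account of the hierarchy.

**Organization.** Section 2 gives definitions and the known algorithmic guarantees. Section 3 proves the query lower bound and its explicit version. Section 4 proves the results for fixed $k$, and Section 5 lists open questions.

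## 2 Preliminaries

An *independence system* $(\mathcal N,\mathcal I)$ consists of a ground set $\mathcal N$ of size $n$ and a non-empty family $\mathcal I\subseteq 2^{\mathcal N}$ closed under taking subsets. Sets in $\mathcal I$ are *independent*, and a *circuit* is an inclusion-wise minimal set outside $\mathcal I$. We write $I+e$ for $I\cup\{e\}$. Logarithms are to base 2.

**Definition 1 (k-circuit bounded system).** *An independence system $(\mathcal N,\mathcal I)$ is $k$-circuit bounded if $I+e$ contains at most $k$ circuits for every $I\in\mathcal I$ and $e\in\mathcal N$.*

We use two standard facts about matroids. First, every matroid is 1-circuit bounded. Second, constraints of the form $|Y\cap P|\le\kappa(P)$, where $P$ ranges over a laminar family, define a matroid. Each circuit of this matroid consists of exactly $\kappa(P)+1$ elements of some $P$.

Unless stated otherwise, an algorithm knows $k$ and $\mathcal N$, and accesses $\mathcal I$ by asking whether a given set is independent. It has *ratio* $\alpha$ if it always outputs an independent set, and the expected value of this set is at least $\alpha$ times the optimum. Cardinality is a special case of each type of objective in Table 1, so it suffices to prove hardness for cardinality.

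The following guarantees are known for all $k$-extendible systems, and hence for $k$-circuit bounded ones.

**Theorem 1 ([5, 9, 12, 18, 19]).** *There are algorithms, running in time polynomial in $n$ with an exponent independent of $k$, that achieve ratio $1/k$ for linear objectives, $1/(k+1)$ for normalized monotone submodular objectives, and $k/(k+1)^2$ for non-negative submodular objectives.*

## 3 Hiding a Large Independent Set

We describe the hidden set $T$ by a sequence of matroids. The matroid $\mathcal M_\rho$ specifies which subsets of $T$ are allowed when $\rho$ slots are left for them. We identify each matroid with its family of independent sets.

**Definition 2 (ladder).** *Let $k,c,r$ be positive integers with $5\le r\le k^{1/5}$. A $(k,c)$-ladder of height $r$ on a set $T$ is a sequence of matroids $\mathcal M_0\subseteq\mathcal M_1\subseteq\dots\subseteq\mathcal M_r$ on $T$ such that:*

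- (L1) $T\in\mathcal M_r$.
- (L2) *If $|Y|\le c$, then $Y\in\mathcal M_\rho$ if and only if $|Y|\le\rho$.*
- (L3) *For $\rho<r$, every $Y\in\mathcal M_{\rho+1}$ contains at most $k$ circuits of $\mathcal M_\rho$.*
- (L4) *For $\rho\le r-6$, if $Y\in\mathcal M_\rho$ and $t\in T$, then $Y+t\in\mathcal M_{\rho+6}$.*

### 3.1 From Ladders to Independence Systems

Given a ladder on $T$ and a ground set $\mathcal N\supseteq T$, define

$$\mathcal I_T=\{I\subseteq\mathcal N \;:\; |I\setminus T|\le r \text{ and } I\cap T\in\mathcal M_{r-|I\setminus T|}\}.$$

Since the matroids are nested, this is an independence system.

**Lemma 1.** *The system $(\mathcal N,\mathcal I_T)$ is $k$-circuit bounded, and $T\in\mathcal I_T$. Moreover, if $|Q\cap T|\le c$ or $|Q|>r+|T|$, then $Q\in\mathcal I_T$ if and only if $|Q|\le r$.*

*Proof.* Property (L1) gives $T\in\mathcal I_T$. If $|Q\cap T|\le c$, the last claim follows from (L2). If $|Q|>r+|T|$, then $|Q\setminus T|>r$, so $Q$ is dependent.

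To count circuits, note that if $Z$ is a circuit of $\mathcal I_T$ with $|Z\setminus T|\le r$, then by minimality $Z\cap T$ is a circuit of $\mathcal M_{r-|Z\setminus T|}$. Fix $I\in\mathcal I_T$ and $e\notin I$. Let $X=I\setminus T$, $Y=I\cap T$ and $\rho=r-|X|$, so that $Y\in\mathcal M_\rho$.

Suppose first that $e\notin T$. If $\rho=0$, then $Y=\emptyset$ by (L2), and $X+e$ is the only circuit in $I+e$. So let $\rho\ge1$. A subset of $I+e$ that misses an element of $X+e$ is independent, because it has at most $|X|$ elements outside $T$ and $Y\in\mathcal M_\rho$. Thus every circuit in $I+e$ has the form $(X+e)\cup Y'$, where $Y'\subseteq Y$ is a circuit of $\mathcal M_{\rho-1}$. By (L3), there are at most $k$ of these.

Suppose now that $e\in T$. A circuit in $I+e$ has the form $X'\cup Y'$, where $X'\subseteq X$ and $Y'\subseteq Y+e$ is a circuit of $\mathcal M_{\rho+i}$ for $i=|X\setminus X'|$. Property (L4) forces $i\le5$. Since $Y$ is independent in the matroid $\mathcal M_{\rho+i}$, the set $Y'$ is determined by $i$. Hence the circuit is determined by $X'$, and the number of circuits is at most

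$$\sum_{i=0}^5\binom ri\le\Big(\frac{3r}{5}\Big)^5\le k. \qquad\square$$

### 3.2 Constructing a Ladder

Let $d=\lceil\log k\rceil$. Throughout this subsection, $c$ is a positive integer with

$$c+d\le k^{1/15}/12. \tag{1}$$

Set $u=\lfloor(d-1)/5\rfloor$ and $r=2^u$. Inequality (1) implies $u\ge4$. Since $2^{d-1}<k\le2^d$ and $5u\le d-1\le5u+4$, we have

$$k^{1/5}/2\le r\le k^{1/5}. \tag{2}$$

The construction has a phase for each level of a binary tree with $k$ leaves. In phase $i$, the capacities at depth $i+1$ grow at rate $1/6$, which is the least that (L4) permits. Meanwhile, the capacities at depth $i$ grow at rate $j_i$ until they become redundant.

With all rates $j_i$ equal to 1, each phase would multiply the capacities by $5/4$. Together the phases would then use about $k^{0.32}$ slots, which is more than $r$. Near the root, however, there are few constraints, so each may contribute many circuits. This lets us use larger rates there.

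Formally, for $0\le i\le d$ let

$$j_i=\max\Big\{1,\Big\lceil\frac{d-1-i}{u}\Big\rceil\Big\}.$$

Define capacities $s_0<\dots<s_d$ and starting times $\rho_0<\dots<\rho_d$ by

$$s_0=c,\qquad s_{i+1}=s_i+\Big\lceil\frac{s_i}{6j_i-2}\Big\rceil,\qquad \rho_i=c+6(s_i-c).$$

For $i<d$ we have $6j_i(s_{i+1}-s_i)\ge s_i+2(s_{i+1}-s_i)$, which can be rewritten as

$$s_i+j_i(\rho_{i+1}-\rho_i)\ge2s_{i+1}. \tag{3}$$

The next lemma shows that the phases fit into the available slots.

**Lemma 2.** *$s_d\le\frac32(c+d)\,r^{2/3}\le r/6$. In particular, $\rho_d\le r$.*

*Proof.* Let $\beta_i=1+1/(6j_i-2)$. Then $s_{i+1}\le\beta_is_i+1$, so by induction $s_d\le(c+d)\prod_{i<d}\beta_i$.

Among $j_0,\dots,j_{d-1}$, the value 1 occurs $u+1$ times and each of $2,3,4,5$ occurs $u$ times. The value 6 occurs at most four times, and no other value occurs. Therefore

$$\prod_{i<d}\beta_i\le\frac54\Big(\frac{35}{34}\Big)^4\Big(\frac54\cdot\frac{11}{10}\cdot\frac{17}{16}\cdot\frac{23}{22}\cdot\frac{29}{28}\Big)^u\le\frac32\cdot1.582^u\le\frac32\,r^{2/3},$$

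where the last step uses $1.582^3<4$. By (1) and (2), $c+d\le2^{1/3}r^{1/3}/12\le r^{1/3}/9$, which gives the second inequality. Finally, $\rho_d\le6s_d\le r$. $\square$

Let $T$ be the disjoint union of $k$ *blocks*, each of size

$$b=s_d+r-\rho_d=r-5(s_d-c).$$

For $0\le i\le d$, let $\mathcal P_i$ be the partition of $T$ obtained by grouping $2^{d-i}$ consecutive blocks at a time; the last group may be shorter. Thus $\mathcal P_0=\{T\}$, the parts of $\mathcal P_d$ are the blocks, and $|\mathcal P_i|\le\min\{2^i,k\}$. For $i<d$, each part of $\mathcal P_i$ is the union of one or two parts of $\mathcal P_{i+1}$, called its *children*.

The slowly growing capacity is

$$\lambda(\rho)=\begin{cases}\rho&\text{if }\rho\le c,\\ c+\lfloor(\rho-c)/6\rfloor&\text{if }\rho\ge c.\end{cases}$$

It increases by 0 or 1 in each step, and satisfies $\lambda(\rho+6)\ge\lambda(\rho)+1$ and $\lambda(\rho_i)=s_i$. With the convention $\rho_{d+1}=\infty$, the capacity at depth $i$ is

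$$\kappa_i(\rho)=\begin{cases}\lambda(\rho)&\text{if }\rho\le\rho_i,\\ s_i+j_i(\rho-\rho_i)&\text{if }\rho_i\le\rho<\rho_{i+1},\\ \infty&\text{if }\rho\ge\rho_{i+1}.\end{cases}$$

For $0\le\rho\le r$, define

$$\mathcal M_\rho=\{Y\subseteq T\;:\;|Y\cap P|\le\kappa_i(\rho)\text{ for all }0\le i\le d\text{ and }P\in\mathcal P_i\}.$$

The parts form a laminar family, so each $\mathcal M_\rho$ is a matroid. Each $\kappa_i$ is non-decreasing, so the matroids are nested.

**Lemma 3.** *These matroids satisfy (L1), (L2) and (L4).*

*Proof.* Since $r\ge\rho_d$, we have $\kappa_i(r)=\infty$ for $i<d$ and $\kappa_d(r)=b$. This gives (L1).

For $\rho\le c$, all capacities equal $\rho$, so $\mathcal M_\rho$ is the uniform matroid of rank $\rho$. For $\rho>c$, the matroid $\mathcal M_\rho$ contains $\mathcal M_c$, and hence all sets of size at most $c$. This gives (L2).

For (L4), it suffices to show that $\kappa_i(\rho+6)\ge\kappa_i(\rho)+1$ for all $i$. If $\rho+6\le\rho_i$, this is the corresponding property of $\lambda$. Otherwise, either $\kappa_i(\rho+6)=\infty$, or $\kappa_i$ grows by $j_i\ge1$ in the step from $\rho+5$ to $\rho+6$. $\square$

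**Lemma 4.** *These matroids satisfy (L3).*

*Proof.* Fix $\rho<r$ and $Y\in\mathcal M_{\rho+1}$. We count the circuits of $\mathcal M_\rho$ inside $Y$.

If $\rho<c$, then $\mathcal M_\rho$ is uniform of rank $\rho$ and $|Y|\le\rho+1$, so there is at most one circuit. If $\rho\ge\rho_d$, only the blocks have finite capacities. Each block of $Y$ exceeds its capacity by at most one, so there are at most $k$ circuits.

It remains to consider $\rho_i\le\rho<\rho_{i+1}$ for some $i<d$. The capacities at depths below $i$ are infinite. Those at depths $i+1,\dots,d$ all equal $\lambda(\rho)$, so the constraints at depth $i+1$ imply the deeper ones. Hence every circuit of $\mathcal M_\rho$ is of one of two types:

1. a set of $\lambda(\rho)+1$ elements in a part of $\mathcal P_{i+1}$;
2. a set of $\kappa_i(\rho)+1$ elements in a part of $\mathcal P_i$.

In both cases the circuit lies in a single part of $\mathcal P_i$. Fix such a part $P$.

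Since $\rho+1\le\rho_{i+1}$, each child $P'$ of $P$ satisfies

$$|Y\cap P'|\le\lambda(\rho+1)\le\min\{\lambda(\rho)+1,\;s_{i+1}\}. \tag{4}$$

So $Y\cap P'$ contains at most one circuit of type 1. By (4) and Lemma 2, we also have $|Y\cap P|\le2s_{i+1}\le r$.

Next, we claim that

$$|Y\cap P|\le\kappa_i(\rho)+j_i. \tag{5}$$

If $\rho+1<\rho_{i+1}$, the right side equals $\kappa_i(\rho+1)$, and (5) holds because $Y\in\mathcal M_{\rho+1}$. If $\rho+1=\rho_{i+1}$, the right side is at least $2s_{i+1}$ by (3), and (5) holds again.

By (5), a circuit of type 2 in $Y\cap P$ is obtained by deleting exactly $|Y\cap P|-\kappa_i(\rho)-1\le j_i-1$ elements from $Y\cap P$. There are therefore at most $r^{j_i-1}$ such circuits.

Suppose that $j_i=1$. The only possible circuit of type 2 is then $Y\cap P$ itself, and if this set is a circuit, it contains no other circuit. So the number of circuits in $Y\cap P$ is at most the number of children of $P$. Summing over $P$ gives at most $|\mathcal P_{i+1}|\le k$ circuits.

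Suppose that $j_i\ge2$. The definition of $j_i$ gives $u(j_i-1)\le d-2-i$. The number of circuits in $Y$ is therefore at most

$$2^i\big(r^{j_i-1}+2\big)\le2^{i+1}\cdot2^{u(j_i-1)}\le2^{d-1}<k. \qquad\square$$

We summarize the construction.

**Lemma 5.** *If (1) holds, there is a $(k,c)$-ladder of some height $r$ on a set $T$ with*

$$\big(1-10(c+d)k^{-1/15}\big)\,kr\le|T|\le kr.$$

*Proof.* By (2) and Lemmata 3 and 4, the matroids above form a ladder. We have $|T|=kb$ and $r-5s_d\le b\le r$. By Lemma 2 and (2),

$$5s_d/r\le7.5(c+d)r^{-1/3}\le10(c+d)k^{-1/15}. \qquad\square$$

### 3.3 The Query Lower Bound

We can now prove the main theorem.

**Theorem 2.** *Fix $0<\gamma<1/15$. For every sufficiently large $k$ and every $n\ge k^5$, a randomized algorithm making at most $n^{k^\gamma}$ independence queries has ratio at most $\big(1+O(k^{\gamma-1/15})\big)/k$ for maximizing cardinality over $k$-circuit bounded systems with $n$ elements.*

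*Proof.* Let $c=\lceil2k^\gamma\rceil$. For large $k$, Inequality (1) holds, and Lemma 5 gives a ladder with $|T|\ge\big(1-O(k^{\gamma-1/15})\big)kr$. Embed $T$ into $\mathcal N$ by a uniformly random injection. By Lemma 1, the system $(\mathcal N,\mathcal I_T)$ is $k$-circuit bounded and its optimum is at least $|T|$.

Call a set $Q$ *revealing* if $|Q|\le r+|T|$ and $|Q\cap T|>c$. By Lemma 1, the system $\mathcal I_T$ agrees with the uniform matroid of rank $r$ on every set that is not revealing. A fixed set $Q$ is revealing with probability at most

$$\binom{r+|T|}{c+1}\Big(\frac{|T|}{n}\Big)^{c+1}\le\Big(\frac{2k^2r^2}{n}\Big)^{c+1}\le n^{-(c+1)/2}.$$

The last step uses $2k^2r^2\le2k^{2.4}\le k^{2.5}\le\sqrt n$.

Fix the random bits of the algorithm and run it on the uniform matroid of rank $r$. Its queries in this run do not depend on the embedding, and its output has at most $r$ elements. The probability that one of these queries is revealing is at most $n^{k^\gamma-(c+1)/2}\le n^{-1/2}$. If none is, the run on $\mathcal I_T$ is identical and has the same output.

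Every set in $\mathcal I_T$ has at most $r+|T|\le2kr$ elements. Hence the expected size of the output on $\mathcal I_T$, over both the embedding and the random bits, is at most

$$r+2kr\,n^{-1/2}\le\big(1+2k^{-3/2}\big)r.$$

The same bound holds for some fixed embedding. Dividing it by $|T|$ proves the theorem. $\square$

**Corollary 1.** *Consider algorithms for $k$-circuit bounded systems that make at most $g(k)\cdot n^{a}$ queries, where $g$ is any function and $a$ is any constant. For cardinality, linear, normalized monotone submodular and non-negative submodular objectives, every such algorithm has ratio at most $(1+o(1))/k$ as $k\to\infty$. A ratio of $(1-o(1))/k$ is achievable in polynomial time.*

*Proof.* Take $\gamma=1/30$. If $k^\gamma\ge a+1$ and $n\ge\max\{k^5,g(k)\}$, then $g(k)n^a\le n^{k^\gamma}$, so Theorem 2 applies. The algorithms are those of Theorem 1. $\square$

### 3.4 Removing the Oracle

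The lower bound survives when the independence test is given to the algorithm. We use the idea of Dobzinski and Vondrák [7] of making the hidden set a codeword that encodes the unique solution of a formula.

The *randomized exponential time hypothesis* (cf. [17]) asserts that, for some $\delta_0>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta_0N})$.

**Theorem 3.** *Assume the randomized exponential time hypothesis, and fix $0<\gamma<1/15$ and $\delta>0$. For every sufficiently large fixed $k$, no randomized algorithm running in time $O(n^{k^\gamma})$ has ratio $(1+\delta)/k$ for maximizing cardinality over $k$-circuit bounded systems, even if the system is given by a program of length $O(n)$ that tests independence in time $O(n)$.*

*Proof.* Let $c=\lceil k^\gamma\log k\rceil$. For large $k$, Lemma 5 gives a ladder with $|T|\ge kr/(1+\delta/2)$. From now on, $k$, $c$, $r$ and $|T|$ are constants.

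Let $\varphi$ be a 3-CNF formula on $N$ variables, with $N$ large. By the isolation theorem of Valiant and Vazirani [22], we can add random linear equations over $\mathbb F_2$ to $\varphi$ so that, if $\varphi$ is satisfiable, the resulting predicate $\psi$ has exactly one solution with probability $\Omega(1/N)$.

Let $q=2^{\lceil N/c\rceil}$, and identify $T$ with a subset of $\mathbb F_q$. Encode each assignment, padded with zeros, as the coefficients of a polynomial $p$ over $\mathbb F_q$ of degree less than $c$. The ground set is $\mathcal N=T\times\mathbb F_q$, so $n=\Theta(2^{N/c})$. Each polynomial $p$ defines a copy $T_p=\{(t,p(t)):t\in T\}$ of $T$, which carries a copy of the ladder.

The program tests a set $Q$ as follows. If $|Q|>r+|T|$, it answers "dependent". Otherwise, it interpolates a polynomial through every $c$ elements of $Q$ with distinct first coordinates. If one of these polynomials $p$ encodes a solution of $\psi$, it answers according to $\mathcal I_{T_p}$. If none does, it answers "independent" exactly when $|Q|\le r$. Its length and running time are $O(n)$.

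Suppose that $\psi$ has a unique solution, encoded by $p$. The program finds $p$ whenever $|Q|\le r+|T|$ and $|Q\cap T_p|\ge c$. By Lemma 1, it therefore computes exactly $\mathcal I_{T_p}$.

On this input, an algorithm with ratio $(1+\delta)/k$ outputs a set of expected size at least $r(1+\delta)/(1+\delta/2)$. Its output never has more than $r+|T|$ elements, so with constant probability it has more than $r$. By Lemma 1, such an output contains more than $c$ elements of $T_p$, and interpolation recovers the solution.

Repeat the whole experiment $O(N)$ times, stopping each run at the algorithm's time bound, and accept only if a satisfying assignment is found. This decides $\varphi$ with bounded error in time $\mathrm{poly}(N)\cdot2^{N/\log k}$. For $\log k>1/\delta_0$, this contradicts the hypothesis. $\square$

## 4 Lower Bounds for Fixed k

Both results of this section use the following gadget.

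**Definition 3 (chain gadget).** *The chain gadget on terminals $a_1,\dots,a_m$ has $m-1$ new elements $t_2,\dots,t_m$, called tokens. For each $2\le i\le m$, it forbids the sets $\{t_i,a_i\}$ and $\{t_i,a_1,\dots,a_{i-1}\}$.*

**Lemma 6.** *Suppose that $I$ contains no forbidden set of a chain gadget.*

1. *If $I$ misses exactly $x$ terminals, then it contains at most $\max\{x-1,0\}$ tokens.*
2. *The set $I+e$ contains at most two forbidden sets if $e$ is a token, and at most one if $e$ is a terminal.*

*Proof.* If $t_i\in I$, then $I$ misses $a_i$ and also some earlier terminal. This proves the first claim.

A token belongs to only two forbidden sets. So let $e=a_j\notin I$. The forbidden sets containing $a_j$ are $\{t_j,a_j\}$ (if $j\ge2$) and the sets $\{t_i,a_1,\dots,a_{i-1}\}$ with $i>j$. Suppose that $I+a_j$ contains a set of the latter kind. Then $a_j$ is the first terminal missed by $I$. Since $t_i\in I$, the terminal $a_i$ is the second one. Hence $i$ is unique. Moreover, $t_j\notin I$, because $I$ misses no terminal before $a_j$. $\square$

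In the two systems below, a set is independent if it contains no forbidden set. Every circuit is then a forbidden set.

### 4.1 The Locality Gap

**Theorem 4.** *For all integers $k,m\ge2$ and $p\ge1$, there is a $k$-circuit bounded system with independent sets $S$ and $T$ such that $|T|=k(1-1/m)|S|$, while every independent set $S'\ne S$ with $|S\setminus S'|\le p$ is strictly smaller than $S$.*

*Proof.* Füredi et al. [13] showed that there are bipartite graphs with any two prescribed degrees at least 2 and arbitrarily large girth. Take such a graph with sides $S$ and $H$, in which vertices of $S$ have degree $k$, vertices of $H$ have degree $m$, and the girth exceeds $2p$. Write $\Gamma$ for its neighborhoods.

For each $h\in H$, place a chain gadget on the terminals $\Gamma(h)$, in any order. Let $T$ be the set of all tokens, and let the ground set be $S\cup T$. Each element of $S$ is a terminal of $k$ gadgets, and each token belongs to one gadget. By Lemma 6, the system is $k$-circuit bounded. Both $S$ and $T$ are independent, and

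$$|T|=(m-1)|H|=k(1-1/m)|S|.$$

Let $S'$ be independent, and let $R=S\setminus S'$ satisfy $|R|\le p$. If $R=\emptyset$, then $S'$ contains no token by Lemma 6, so $S'=S$. Otherwise, the girth bound implies that $R\cup\Gamma(R)$ induces a forest, and so $k|R|\le|R|+|\Gamma(R)|-1$. By Lemma 6,

$$|S'\cap T|\le\sum_{h\in\Gamma(R)}\big(|\Gamma(h)\cap R|-1\big)=k|R|-|\Gamma(R)|\le|R|-1.$$

Hence $|S'|<|S|$. $\square$

An improving swap that adds at most $p$ elements removes fewer than $p$, so $S$ is also locally optimal for such swaps. Moreover, $S$ can be reached from a singleton by adding one element at a time. With unit weights, squaring the weights changes nothing. Letting $m\to\infty$ therefore gives the following.

**Corollary 2.** *For every $k\ge2$ and every constant swap size, neither of the two local search algorithms of [10] guarantees a ratio above $1/k$ on $k$-circuit bounded systems, even for cardinality.*

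### 4.2 Two Circuits

**Theorem 5.** *Finding a largest independent set of a 2-circuit bounded system is APX-hard, even if all circuits are listed and have at most three elements.*

*Proof.* We reduce from maximum stable set in cubic graphs, which is APX-hard [1]. Let $G=(V,E)$ be a cubic graph with stability number $\alpha$.

Create a terminal $(v,e)$ for each incident vertex-edge pair. For each vertex, place a chain gadget on its three terminals. For each edge $e=vw$, also forbid the pair $\{(v,e),(w,e)\}$. Each terminal lies in one gadget and one such pair, so the system is 2-circuit bounded by Lemma 6. All forbidden sets have at most three elements.

By Lemma 6, an independent set $I$ has at most two elements in the gadget of $v$, unless it consists there of the three terminals of $v$. The vertices of the latter kind form a stable set of $G$, whose size is at least $|I|-2|V|$.

Conversely, given a stable set $U$, take the terminals of the vertices in $U$ and the tokens of all other vertices. This is an independent set of size $2|V|+|U|$.

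Thus the optimum equals $2|V|+\alpha$, which is at most $9\alpha$ because $\alpha\ge|V|/4$. A $(1-\varepsilon)$-approximate independent set therefore yields a stable set of size at least $(1-9\varepsilon)\alpha$. $\square$

## 5 Open Questions

The main remaining question concerns a fixed large $k$ and polynomial time of arbitrary degree. There, the best ratio for $k$-circuit bounded systems is only known to lie between $1/k$ and $(4+o(1))/k$. By Theorems 2 and 4, an algorithm beating greedy by a constant factor would need an exponent of $k^{\Omega(1)}$, and could not simply return an arbitrary local optimum for bounded swaps. Our instances cannot settle this question, since their independent sets have size bounded in terms of $k$.

A more concrete question is whether any polynomial time algorithm beats $1/2$ on 2-circuit bounded systems. It would also be interesting to find the largest exponent that can replace $1/15$ in Theorem 2.
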